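\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\wout}{w^{\mathrm{out}}}
\newcommand{\win}{w^{\mathrm{in}}}
\newcommand{\pout}{p^{\mathrm{out}}}
\newcommand{\pin}{p^{\mathrm{in}}}
\newcommand{\Yout}{Y^{\mathrm{out}}}
\newcommand{\Yin}{Y^{\mathrm{in}}}
\newcommand{\convas}{\stackrel{\text{a.s.}}{\longrightarrow}}

\begin{document}

\title{A Short Proof of the Degree Limits in Directed
Preferential-Attachment Networks with Fixed Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the directed preferential-attachment (PA) model of Li and Wang, edges
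accumulate among finitely many positively weighted nodes, and self-loops are
forbidden. Their main theorem identifies the almost-sure limits of the out-
and in-degree proportions for PA exponents $0<\alpha<1$, and for $\alpha=1$
when the relevant maximal weights are unique. We give an elementary proof of
the whole theorem. For $\alpha<1$, a weighted count of the selections,
together with the inequality of arithmetic and geometric means, shows that
the Hellinger affinity between the degree proportions and their proposed
limit tends to one. For $\alpha=1$, the same count shows that the logarithm
of the winner's share is nondecreasing up to a convergent error. The only
limit theorems needed are the convergence of $L^2$-bounded martingales and
Kronecker's lemma. The proof uses no limiting differential equation, no
continuous-time embedding, and no separate exclusion of boundary equilibria.
\end{abstract}

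\begin{IEEEkeywords}
Preferential attachment, directed networks, nonlinear P\'olya urns,
martingales, Hellinger affinity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{ransportation} and communication networks often carry
repeated directed interactions among a stable set of nodes, and much of this
traffic passes through a few hubs. Preferential attachment (PA) models such
concentration by letting past activity attract new
edges~\cite{barabasi1999}. To study airline traffic, Li and
Wang~\cite{liwang2026} combine PA of exponent $\alpha$ with spatially
correlated node weights. Their main theorem~\cite[Theorem~1]{liwang2026}
expresses the long-run degree proportions in terms of the weights. It
underlies their edge-frequency limit, their transfer of spatial dependence
to degrees, and their recovery of weights from terminal counts.

The difficult part of the theorem concerns the in-degrees, because each
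target must differ from a source whose own law changes over time. The proof
in~\cite{liwang2026} uses stochastic approximation. For $\alpha<1$, each of
the two degree channels requires a limiting ordinary differential equation
(ODE), a Lyapunov function, and an argument that keeps the process away from
the boundary of the simplex, where the drift is not Lipschitz. The ODE
method~\cite{benaim1999} then gives convergence. For $\alpha=1$, the proof
also uses a Yule-process embedding, a polynomial rate for the sources, and a
theorem on nonconvergence to unstable equilibria~\cite{pemantle1990}.

This paper replaces these steps by a counting argument. Each time a node is
selected, credit it with $z^{-\alpha}$, where $z$ is its current degree plus
one. Its total credit depends only on its final degree. In the expected
credit, the factor $z^{-\alpha}$ cancels the reinforcement $z^{\alpha}$.
Comparing the two quantities gives three simplifications.
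\begin{enumerate}
\item For $0<\alpha<1$, convergence to a given vector follows from one
inequality on the selection probabilities
(Proposition~\ref{prop:sub}). No lower bound on the proportions is needed.
\item In both channels, that inequality is an instance of the weighted
arithmetic--geometric mean (AM--GM) inequality. The changing source law
contributes only a scalar factor that tends to one.
\item For $\alpha=1$ with unique maximizers, a one-dimensional criterion
(Proposition~\ref{prop:lin}) is applied twice. Its conclusion for the
sources supplies its hypothesis for the targets.
\end{enumerate}
The theorem is due to Li and Wang; our contribution is the proof of
convergence.

Section~\ref{sec:related} reviews earlier methods and the ideas we borrow.
Section~\ref{sec:model} fixes the model, Section~\ref{sec:theory} states the
theorem and the two criteria, and Section~\ref{sec:concl} comments on their
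scope. The supplement contains the complete proofs.

\section{Related Work}
\label{sec:related}

\subsection{Fixed-Node Reinforcement}
The sources form a nonlinear P\'olya urn with unequal fitnesses, whose
limits are well known; see~\cite{gottfried2023} for general feedback
functions. The exponential embeddings of Athreya and
Karlin~\cite{athreya1968} and Rubin~\cite{davis1990} represent such an urn
by independent birth processes. They do not directly handle the targets,
for which the set of competing nodes changes from step to step. We treat
both channels by the same discrete-time argument.

\subsection{Urns with Graph-Based Competition}
The targets resemble urns in which only a subset of the colors competes for
each ball. Bena\"im, Benjamini, Chen, and Lima~\cite{bbcl2015} and van der
Hofstad, Holmes, Kuznetsov, and Ruszel~\cite{hhkr2016} analyze such urns by
the ODE method, with potentials of the type \eqref{eq:phi} below. Boundary
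equilibria need special care because the noise degenerates
there~\cite{laruelle2019}; in~\cite[Lemma~5.2]{bbcl2015} they are excluded
by coupling and Chernoff bounds. On countable graphs of bounded degree,
Couzini\'e and Hirsch~\cite{couzinie2021} prove convergence for
$\alpha<1/2$, and Qin~\cite{qin2026} for all $\alpha<1$. Both proofs first
show that every count grows linearly. Qin also reports an independent proof
by Angel, Hermon, and Yao, which we have not examined. Our argument is
confined to finitely many nodes, where it makes the preliminary growth
estimate unnecessary.

\subsection{Reciprocal-Weight Martingales and Entropy Inequalities}
Sums of reciprocal reinforcement weights, and the martingales attached to
them, are standard for vertex-reinforced
walks~\cite{tarres2004,basdevant2012}. Lemma~\ref{lem:mart} is a version of
this device. Its ODE counterpart, the substitution
$y\mapsto y^{1-\alpha}$, is used in~\cite{qin2026}, as is Kronecker's lemma
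for a comparison birth process. Tsallis-type divergences, which are related
to the affinity \eqref{eq:H}, serve as Lyapunov functions for deformed
replicator dynamics~\cite{harper2009}.

The closest precedent for our key estimate \eqref{eq:key} is due to Chen and
Lucas~\cite[Lemma~3.2]{chenlucas2014}. They prove its analogue for linear
urns on graphs and deduce that $\sum_jp_j\log y_j$ increases along the ODE.
Similar ratio inequalities occur for log-optimal
portfolios~\cite{cover2006}. We observe that for $\alpha<1$ the estimate can
be summed along the random process itself, and that the sum already
determines the limit. For $\alpha=1$, we follow the pattern of Robbins and
Siegmund~\cite{robbins1971}, obtaining convergence and summability together,
although we do not need their theorem.

\section{Spatial Network Model}
\label{sec:model}

\subsection{Weights and Attachment Rule}
We use one segment of the model in~\cite{liwang2026}. The nodes are
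$V=\{1,\ldots,N\}$, $N\ge2$, with locations $\bm x_i$ and positive weights
$w_i^A$, $A\in\{\mathrm{out},\mathrm{in}\}$. In the Gaussian-process (GP)
lognormal specification, $\log w^A$ is a Gaussian vector with covariance
\[
\Sigma_A=\bigl\{\gamma_A\exp(-\|\bm x_i-\bm x_j\|/\xi_A)\bigr\}_{i,j}.
\]
The specification is nondegenerate if both matrices are nonsingular. Except
in statements about this specification, the weights are held fixed.

The graph starts without edges and gains one edge per step. Let $D_i^A(t)$
be the degrees and $\mathcal F_t$ the history after $t$ steps. Put
\[
n_t=t+N,\qquad Y_i^A(t)=\frac{D_i^A(t)+1}{n_t}.
\]
Then $Y^A(t)$ is an interior point of the simplex
$\Delta_N=\{y\in\R_+^N:\sum_iy_i=1\}$, whose vertices we denote by
$e_1,\ldots,e_N$. Define
\begin{equation}
\label{eq:sB}
s_i(t)=\frac{\wout_i\Yout_i(t)^\alpha}{\sum_k\wout_k\Yout_k(t)^\alpha},
\qquad
B_i(y)=\sum_{k\ne i}\win_ky_k^\alpha .
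\end{equation}
Given $\mathcal F_t$, the next edge is $i\to j$, $j\ne i$, with probability
\begin{equation}
\label{eq:pa}
s_i(t)\,\frac{\win_j\Yin_j(t)^\alpha}{B_i(\Yin(t))}.
\end{equation}
This is the rule of~\cite{liwang2026} after cancelling powers of $n_t$.

\subsection{Selection Processes}
A \emph{selection process} is any sequence $(J_t)_{t\ge1}$ in $V$ adapted to
a filtration $(\mathcal F_t)_{t\ge0}$. For $t\ge0$, its counts, proportions,
and selection probabilities are
\begin{gather*}
Z_j(t)=1+\sum_{r=1}^{t}\mathbf 1\{J_r=j\},\qquad
Y_j(t)=\frac{Z_j(t)}{n_t},\\
q_j(t)=\Prob(J_{t+1}=j\mid\mathcal F_t).
\end{gather*}
No Markov property is assumed. The sources form a selection process with
$Y=\Yout$ and $q=s$. The targets form one with $Y=\Yin$ and
\begin{equation}
\label{eq:qin}
q_j(t)=\win_j\Yin_j(t)^\alpha\sum_{i\ne j}\frac{s_i(t)}{B_i(\Yin(t))}.
\end{equation}

\section{Theoretical Properties}
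\label{sec:theory}

We first state the result to be proved.

\begin{theorem}[Li and Wang~\cite{liwang2026}]
\label{thm:main}
Fix positive weights $(\wout,\win)$ in the model \eqref{eq:pa}.

(i) Let $0<\alpha<1$, and set
\begin{align}
\pout_i&=\frac{(\wout_i)^{1/(1-\alpha)}}{\sum_k(\wout_k)^{1/(1-\alpha)}},
\label{eq:pout}\\
\Phi(y)&=\sum_{i=1}^N\pout_i\log B_i(y),
\label{eq:phi}
\end{align}
with $\log0=-\infty$. The function $\Phi$ is strictly concave on $\Delta_N$.
It has a unique maximizer $\pin$, which is also the only interior point of
$\Delta_N$ satisfying
\begin{equation}
\label{eq:fixed}
y_j=\win_jy_j^\alpha\sum_{i\ne j}\frac{\pout_i}{B_i(y)},\qquad j\in V.
\end{equation}
For $A\in\{\mathrm{out},\mathrm{in}\}$, as $T\to\infty$,
\[
Y^A(T)\convas p^A,\qquad D^A(T)/T\convas p^A .
\]
If $u\notin\{\pout_1,\ldots,\pout_N\}$, then
\[
\frac1N\sum_{i}\mathbf 1\Bigl\{\frac{D_i^{\mathrm{out}}(T)}{T}>u\Bigr\}
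\convas\frac1N\sum_{i}\mathbf 1\{\pout_i>u\}.
\]
For GP-lognormal weights, the field $(\wout_i)^{1/(1-\alpha)}$, which
determines the limiting out-degree ranking and concentration through
\eqref{eq:pout}, has log-covariance $(1-\alpha)^{-2}\Sigma_{\mathrm{out}}$.

(ii) Let $\alpha=1$. If the maximizers $i_*=\argmax_i\wout_i$ and
$j_*=\argmax_{j\ne i_*}\win_j$ are unique, then
\[
\Yout(T)\convas e_{i_*},\qquad \Yin(T)\convas e_{j_*}.
\]
Nondegenerate GP-lognormal weights meet this uniqueness condition with
probability one.
\end{theorem}

The convergence claims follow from two criteria for arbitrary selection
processes. The first covers the sublinear case.

\begin{proposition}[Sublinear criterion]
\label{prop:sub}
Let $0<\alpha<1$ and $p\in\Delta_N$. For a selection process, put
\begin{equation}
\label{eq:R}
R(t)=\sum_{j=1}^Nq_j(t)\Bigl(\frac{p_j}{Y_j(t)}\Bigr)^{\alpha}.
\end{equation}
If $\liminf_{t}R(t)\ge1$ almost surely, then $Y(T)\convas p$.
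\end{proposition}

The criterion rests on the Hellinger affinity of order $\alpha$,
\begin{equation}
\label{eq:H}
H(x,y)=\sum_{j=1}^Nx_j^\alpha y_j^{1-\alpha},\qquad x,y\in\Delta_N.
\end{equation}
Summing the AM--GM inequalities
$x_j^\alpha y_j^{1-\alpha}\le\alpha x_j+(1-\alpha)y_j$ gives
\begin{equation}
\label{eq:Hle}
H(x,y)\le1,\quad\text{with equality if and only if }x=y.
\end{equation}
We show that $H(p,Y(T))$ is at least a weighted average of
$R(0),\ldots,R(T-1)$, up to vanishing errors. The hypothesis then forces
equality in \eqref{eq:Hle} in the limit.

In the linear case, only the winner's share needs to be followed.

\begin{proposition}[Linear criterion]
\label{prop:lin}
For a selection process, fix $j\in V$ and write $y(t)=Y_j(t)$. Let
$\delta\in(0,1)$, and let $c(t)\in[0,1]$ be random variables. Suppose that,
almost surely, $\sum_t\{1-c(t)\}/n_t<\infty$ and
\begin{equation}
\label{eq:lin}
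q_j(t)\ge\frac{c(t)\,y(t)}{1-\delta\{1-y(t)\}}\qquad\text{for all }t.
\end{equation}
Then, almost surely, $y(t)\to1$ and $\sum_t\{1-y(t)\}/n_t<\infty$.
\end{proposition}

The summability obtained for $y$ is the same as that assumed for $c$. The
share of the winning source can therefore serve as $c$ for the targets.

\begin{remark}
The form of the exclusion rule plays no role in the convergence proof for
$0<\alpha<1$. Let $(w_{ij})$ be a finite nonnegative matrix with no zero
row, and put $B_i(y)=\sum_jw_{ij}y_j^\alpha$. Suppose that row $i$ is chosen
with conditional probability $s_i(t)\convas a_i$, where $a_i>0$ is
deterministic, and that $j$ is then selected with probability
$w_{ij}Y_j(t)^\alpha/B_i(Y(t))$. The estimate \eqref{eq:key} holds with $a$
in place of $\pout$. Hence $Y(T)$ converges almost surely to any given
maximizer of $\sum_ia_i\log B_i$ on $\Delta_N$, and that maximizer must be
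unique.
\end{remark}

\section{Concluding Remarks}
\label{sec:concl}

One martingale estimate yields the degree limits of Li and Wang in both
channels, for $0<\alpha<1$ and, under unique maximizers, for $\alpha=1$. The
boundary of the simplex causes no difficulty for two reasons. The variance
bound $\sum_kk^{-2}$ holds however rarely a node is selected, and the
inequalities for the selection probabilities hold at every state of the
process. The argument concerns a fixed finite node set. It does not address
rates of convergence or tied maximal weights at $\alpha=1$, neither of which
is part of the theorem.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

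\section{Deferred Proofs}

Two textbook facts are used~\cite[Ch.~12]{williams1991}. First, a martingale
bounded in $L^2$ converges almost surely to a finite limit. Second
(Kronecker's lemma), if $0<b_t\uparrow\infty$ and the real series
$\sum_tu_t/b_t$ converges, then $\sum_{t<T}u_t=o(b_T)$. Sums over $t$ start
at $0$.

For a selection process, write $\chi_j(t)=\mathbf 1\{J_{t+1}=j\}$. At its
successive selections, node $j$ has count $1,2,3,\ldots$, so for every
$\beta>0$,
\begin{equation}
\label{eq:count}
\sum_{t<T}\frac{\chi_j(t)}{Z_j(t)^{\beta}}
=\sum_{k=1}^{Z_j(T)-1}\frac1{k^{\beta}}.
\end{equation}

\begin{lemma}
\label{lem:mart}
For $0<\alpha\le1$ and $j\in V$, the sequence
\[
M_j(T)=\sum_{t<T}\frac{\chi_j(t)-q_j(t)}{n_t^{1-\alpha}Z_j(t)^\alpha}
\]
converges almost surely to a finite limit.
\end{lemma}

\begin{proof}
The denominator is $\mathcal F_t$-measurable and at least $Z_j(t)$. Given
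$\mathcal F_t$, the numerator has mean zero and variance at most
$q_j(t)=\E\{\chi_j(t)\mid\mathcal F_t\}$. Thus $M_j$ is a martingale, and
\eqref{eq:count} gives
\[
\E M_j(T)^2\le\E\sum_{t<T}\frac{\chi_j(t)}{Z_j(t)^2}
\le\sum_{k\ge1}\frac1{k^2}<\infty.\qedhere
\]
\end{proof}

The remaining convergence arguments are pathwise, on an event of
probability one.

\subsection{Proof of Proposition 1 (Sublinear Criterion)}
By Lemma~\ref{lem:mart} and Kronecker's lemma with $b_t=n_t^{1-\alpha}$,
\begin{align*}
\sum_{t<T}\frac{q_j(t)}{Z_j(t)^\alpha}
&=\sum_{t<T}\frac{\chi_j(t)}{Z_j(t)^\alpha}+o(n_T^{1-\alpha})\\
&\le\frac{Z_j(T)^{1-\alpha}}{1-\alpha}+o(n_T^{1-\alpha}),
\end{align*}
where the second line bounds \eqref{eq:count} by
$\int_0^{Z_j(T)}z^{-\alpha}\,dz$. Multiply by
$(1-\alpha)p_j^\alpha/n_T^{1-\alpha}$ and sum over $j$ to obtain
\[
\frac{1-\alpha}{n_T^{1-\alpha}}\sum_{t<T}\frac{R(t)}{n_t^\alpha}
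\le H(p,Y(T))+o(1).
\]
Since $\sum_{t<T}n_t^{-\alpha}\sim n_T^{1-\alpha}/(1-\alpha)\to\infty$ and
$\liminf_tR(t)\ge1$, the left side has lower limit at least $1$. Every limit
point $y$ of $Y(T)$ in the compact set $\Delta_N$ therefore satisfies
$H(p,y)\ge1$, and \eqref{eq:Hle} gives $y=p$. \hfill$\blacksquare$

\subsection{Proof of Proposition 2 (Linear Criterion)}
Take $\alpha=1$ in the definition of $M_j$. By \eqref{eq:count},
\[
\sum_{t<T}\frac1{n_t}\Bigl\{\frac{q_j(t)}{y(t)}-1\Bigr\}
=\sum_{k=1}^{Z_j(T)-1}\frac1k-\sum_{k=N}^{n_T-1}\frac1k-M_j(T).
\]
The sequence $\sum_{k=1}^{m-1}k^{-1}-\log m$ converges, and $Z_j(T)$ either
tends to infinity or is eventually constant. By Lemma~\ref{lem:mart}, the
right side is thus $\log y(T)$ plus a convergent sequence. By the hypothesis
on $c$, so is
\[
S(T)=\sum_{t<T}\frac{g(t)}{n_t},\quad
g(t)=\frac{q_j(t)}{y(t)}-1+2\{1-c(t)\}.
\]
With $v=\delta\{1-y(t)\}\in[0,1)$, condition \eqref{eq:lin} gives
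\[
\frac{q_j(t)}{y(t)}\ge c(t)(1+v)\ge1+v-2\{1-c(t)\},
\]
so $g(t)\ge\delta\{1-y(t)\}\ge0$. Hence $S$ is nondecreasing. It is bounded
above because $\log y(T)\le0$, and so it converges. It follows that $y(T)$
converges and that $\sum_t\{1-y(t)\}/n_t<\infty$. As $\sum_t1/n_t=\infty$,
the limit of $y(T)$ is $1$. \hfill$\blacksquare$

\subsection{Proof of Theorem 1(i) (Sublinear Limits)}
\emph{Out-degrees.} Take $p=\pout$ in \eqref{eq:R}. Since
$\wout_i\propto p_i^{1-\alpha}$,
\[
s_i(t)=\frac{p_i^{1-\alpha}\,\Yout_i(t)^\alpha}{H(\Yout(t),p)},
\qquad
R(t)=\frac1{H(\Yout(t),p)}\ge1 .
\]
Proposition~\ref{prop:sub} gives $\Yout(t)\to\pout$. The first formula then
gives $s(t)\to\pout$, so that
\[
m(t):=\min_i\frac{s_i(t)}{\pout_i}\longrightarrow1 .
\]

\emph{In-degrees.} The function $e^{\Phi}=\prod_iB_i^{\pout_i}$ is
continuous on $\Delta_N$ and positive in its interior. It therefore has a
maximizer $p$, and $B_i(p)>0$ for all $i$. Insert this $p$ and
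\eqref{eq:qin} into \eqref{eq:R}. Exchanging the two sums and applying
AM--GM with weights $\pout_i$ yields
\begin{align}
R(t)&=\sum_is_i(t)\frac{B_i(p)}{B_i(\Yin(t))}\nonumber\\
&\ge m(t)\sum_i\pout_i\frac{B_i(p)}{B_i(\Yin(t))}\nonumber\\
&\ge m(t)\,e^{\Phi(p)-\Phi(\Yin(t))}\ \ge\ m(t).
\label{eq:key}
\end{align}
Proposition~\ref{prop:sub} gives $\Yin(t)\to p$.

\emph{Description of the limit.} This step is calculus, and essentially
follows~\cite{liwang2026}. Distinct points $y,y'\in\Delta_N$ differ in at
least two coordinates, hence in some coordinate other than any given $i$.
For $0<\lambda<1$, strict concavity of $z\mapsto z^\alpha$ then gives
\[
B_i(\lambda y+(1-\lambda)y')>\lambda B_i(y)+(1-\lambda)B_i(y').
\]
The logarithm is strictly increasing and concave, so $\Phi$ is strictly
concave and $p=\pin$ is its only maximizer.

If $p_j=0$, moving from $p$ to $(p+\varepsilon e_j)/(1+\varepsilon)$ would
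change $\Phi$ by
\[
\sum_{i\ne j}\pout_i
\log\Bigl\{1+\frac{\win_j\varepsilon^\alpha}{B_i(p)}\Bigr\}
-\alpha\log(1+\varepsilon).
\]
This is positive for small $\varepsilon>0$ because $\alpha<1$. Hence $p$ is
interior.

For interior $y$, let $Q_j(y)$ be the right side of \eqref{eq:fixed}. Then
$\partial_j\Phi(y)=\alpha Q_j(y)/y_j$ and $\sum_jQ_j(y)=1$. By concavity,
$y$ maximizes $\Phi$ on $\Delta_N$ exactly when these partial derivatives
are all equal. This means that $Q(y)$ is proportional to $y$, that is,
$Q(y)=y$. Thus $\pin$ is the only interior solution of \eqref{eq:fixed}.

\emph{Consequences.} We have $D_i^A(T)/T=\{n_TY_i^A(T)-1\}/T\to p_i^A$. For
$u\ne\pout_i$, the indicator $\mathbf 1\{D_i^{\mathrm{out}}(T)/T>u\}$
therefore equals $\mathbf 1\{\pout_i>u\}$ for large $T$, and we average over
$i$. Finally, the logarithm of the powered field is
$(1-\alpha)^{-1}\log\wout$, which has covariance
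$(1-\alpha)^{-2}\Sigma_{\mathrm{out}}$. \hfill$\blacksquare$

\subsection{Proof of Theorem 1(ii) (Winner-Take-All Limits)}
By uniqueness of the maximizers, there is $\delta\in(0,1)$ with
\begin{align*}
\wout_i&\le(1-\delta)\wout_{i_*}\quad\text{for }i\ne i_*,\\
\win_j&\le(1-\delta)\win_{j_*}\quad\text{for }j\notin\{i_*,j_*\}.
\end{align*}
Write $x(t)=\Yout_{i_*}(t)$ and $y(t)=\Yin_{j_*}(t)$. Then
\begin{align*}
\sum_k\wout_k\Yout_k(t)&\le\wout_{i_*}\,[1-\delta\{1-x(t)\}],\\
B_{i_*}(\Yin(t))&\le\win_{j_*}\,[1-\delta\{1-y(t)\}].
\end{align*}
The first bound gives
\[
s_{i_*}(t)\ge\frac{x(t)}{1-\delta\{1-x(t)\}}\ge x(t).
\]
Proposition~\ref{prop:lin}, applied to the sources with $c\equiv1$, shows
that $x(t)\to1$ and $\sum_t\{1-x(t)\}/n_t<\infty$. For the targets, keep
only the term $i=i_*$ in \eqref{eq:qin}. The second bound and
$s_{i_*}(t)\ge x(t)$ give
\[
q_{j_*}(t)\ge\frac{x(t)\,y(t)}{1-\delta\{1-y(t)\}}.
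\]
Proposition~\ref{prop:lin} with $c=x$ shows that $y(t)\to1$. Hence
$\Yout(t)\to e_{i_*}$ and $\Yin(t)\to e_{j_*}$.

For nondegenerate GP-lognormal weights, each difference
$\log w_i^A-\log w_j^A$ with $i\ne j$ is Gaussian with positive variance.
Almost surely, then, no two weights in the same channel are equal, and
$i_*$ and $j_*$ are unique. \hfill$\blacksquare$

\end{document}
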